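# Complexity of choosing two quadratic or a conic quadratic and a quadratic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex hull formulas are known, under suitable assumptions, for two quadratic inequalities and for a conic quadratic and a quadratic inequality. We ask which such pair should be extracted from a larger quadratic system in order to bound a linear objective. For a feasible system of strict inequalities, we show that two aggregations imply a given linear inequality if and only if two Linear Matrix Inequalities (LMI) have a common solution. An analogous result holds for feasible non-strict systems that have a strictly convex aggregation. If a feasible rational system includes a ball constraint, the best pair can then be computed in polynomial time, up to a tolerance on the constraints and the objective. For almost all strictly feasible data with a strictly convex aggregation, the resulting bound is strictly better than the Shor bound unless the latter is exact. In contrast, choosing the best conic quadratic and quadratic inequality is NP-hard, and so is choosing the best $k$ aggregations for each fixed $k\ge 3$.

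**Keywords** Quadratic inequality, Conic quadratic inequality, Aggregation, Surrogate duality, Linear Matrix Inequality

## 1 Introduction

Many cutting planes are generated in two steps. The constraints of a problem are first aggregated into one or two rows, and a convex hull formula is then applied to these rows [4]. Even when the formula is simple, the choice of the rows can be difficult. For instance, the separation of split cuts is NP-hard [7].

For quadratic constraints, the second step has been studied extensively. Yıldıran [21] describes the convex hull of two strict quadratic inequalities. Modaresi and Vielma [16] write this hull with two conic quadratic inequalities. They extend the description to a conic quadratic and a quadratic inequality under a containment assumption, and to non-strict inequalities under a topological assumption. Burer and Kılınç-Karzan [6] independently obtain related results. Dey et al. [8], Blekherman et al. [1], and Blekherman and Dunbar [2] give conditions under which aggregations describe the convex hull of three or more quadratic inequalities. Xu and Pokutta [20] derive cuts from two given rows of an extended formulation.

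Less is known about the first step. The best bound obtainable from $k$ aggregations is the $k$-surrogate dual of Glover [10]. For quadratic constraints, one aggregation gives no more than the Shor semidefinite relaxation (see Fujie and Kojima [9]). For $k\ge2$, Karwan and Rardin [12] point out that the lack of quasi-concavity obstructs the search for multipliers. Müller et al. [17] show that quasi-concavity already fails for $k=2$, and give a convergent Benders-type algorithm with non-convex subproblems.

In this paper we ask how hard it is to choose the best input for each of the two formulas in [16]. Throughout, the objective is linear and all constraints take part in the aggregation. Although the two formulas are very similar, the answers differ.

For two quadratic inequalities, the choice reduces to convex feasibility problems. For a feasible strict system, the existence of a pair that proves a given bound is equivalent to the solvability of two LMIs (Theorem 1). The same holds for a feasible non-strict system with a strictly convex aggregation, with no topological assumption (Theorem 2). This yields a polynomial-time algorithm, up to a tolerance, for feasible rational systems with a ball constraint (Theorem 3). For almost all strictly feasible data with a strictly convex aggregation, the bound improves on the Shor bound whenever the latter is not exact (Theorem 4). For every feasible system, it also becomes exact for all objectives after a finite, but very large, lifting (Proposition 2).

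For a conic quadratic inequality implied by the convex constraints together with one aggregation, the choice is NP-hard. The same reduction shows hardness for each fixed number $k\ge3$ of aggregations, and for separating a given point using two aggregations (Theorem 5). To our knowledge, these complexity questions have not been settled before.

Section 2 collects notation and the known results that we use. Sections 3 and 4 treat pairs of strict and non-strict inequalities, respectively. Section 5 contains the hardness results, and Section 6 compares our results with the closest earlier work.

## 2 Notation, preliminaries, and existing results

We write $[m]:=\{1,\dots,m\}$, $e^i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\mathbb S^n$ for the symmetric matrices of order $n$ with the trace inner product. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\sigma_j(A)$ is the $j$-th largest singular value of $A$.

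We identify an affine function $f$ on $\mathbb R^n$ with the vector $f\in\mathbb R^{n+1}$ such that $f(x)=f^Ty$ for $y=(x,1)$. The constant function $1$ is then $e:=e^{n+1}$. The product of two affine functions $f$ and $h$ has the matrix
$$f\circ h:=\tfrac12\left(fh^T+hf^T\right).$$
This matrix is indefinite if $f$ and $h$ are linearly independent. For $X\in\mathbb S^{n+1}$ we let $X_{00}:=e^TXe$.

### 2.1 Preliminaries

We consider quadratic functions $q_i(x)=y^T\mathcal P_iy$ for $i\in[m]$, where $\mathcal P_i\in\mathbb S^{n+1}$ has leading $n\times n$ block $Q_i$. For $\lambda\in\mathbb R^m_+$ let $q_\lambda:=\sum_i\lambda_iq_i$, and define $\mathcal P_\lambda$ and $Q_\lambda$ in the same way. If $\lambda\neq0$, we call $q_\lambda$ an *aggregation*. Let
$$S:=\{x: q_i(x)\le0,\ i\in[m]\},\qquad S_\lambda:=\{x:q_\lambda(x)\le0\},$$
and let $S^<$ and $S^<_\lambda$ be the sets defined by the corresponding strict inequalities.

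For an objective $c\in\mathbb R^n\setminus\{0\}$, let $f_\tau(x):=c^Tx-\tau$ and $z:=\inf\{c^Tx:x\in S\}$. The best bound from $k$ aggregations is
$$z_k:=\sup_{\lambda^1,\dots,\lambda^k}\ \inf\{c^Tx: x\in S_{\lambda^1}\cap\dots\cap S_{\lambda^k}\}.$$
The best bound from a conic quadratic and a quadratic inequality is
$$z_{\rm C}:=\sup_{K,\lambda}\ \inf\{c^Tx:x\in K\cap S_\lambda\}.$$
Here $K$ ranges over the sets $\{x:\|Bx-d\|\le a^Tx-g\}$ that contain every point satisfying the convex constraints, that is, those with $Q_i\succeq0$. Replacing an intersection by its convex hull does not change these bounds. We write $z_k^\varepsilon$ and $z_{\rm C}^\varepsilon$ for the bounds of the relaxed system $q_i-\varepsilon\le0$, $i\in[m]$.

Finally, let $\mathcal X:=\{X\succeq0:\langle\mathcal P_i,X\rangle\le0,\ i\in[m]\}$. The Shor bound is
$$z_{\rm Sh}:=\inf\{f_0^TXe: X\in\mathcal X,\ X_{00}=1\}.\tag{1}$$

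### 2.2 Existing results

The first result is due to Yuan [22].

**Lemma 1** *If no point of a linear subspace satisfies both $y^TA_0y<0$ and $y^TA_1y<0$, then some convex combination of the symmetric matrices $A_0$ and $A_1$ is positive semidefinite on that subspace.*

The second is the basic property of semi-convex cones [16, 21]. It follows from the fact that $A$ is positive semidefinite on $(A\bar y)^\perp$.

**Lemma 2** *Let the symmetric matrix $A$ have exactly one negative eigenvalue, and let $\bar y^TA\bar y<0$. Then $\mathcal K:=\{y:y^TAy<0,\ \bar y^TAy<0\}$ is an open convex cone, and $\{y:y^TAy<0\}=\mathcal K\cup-\mathcal K$.*

The third is a case of the Positivstellensatz [19], with the degree bound of [14]. We use it only in Section 4.3.

**Lemma 3** *For all $l$ and $m$ there is an integer $r\ge2$ with the following property. Let $p_1,\dots,p_m,f$ be real polynomials of degree at most two in $l$ variables, with $f>0$ on the common real zeros of the $p_i$. Then there are sums of squares $\Sigma_0,\Sigma_1$ and polynomials $t_i$ such that*
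$$f\,\Sigma_1=1+\Sigma_0+\sum_i t_ip_i,$$
*and each of $f\Sigma_1$, $\Sigma_0$ and $t_ip_i$ has degree at most $r$.*

## 3 LMI characterization for strict inequalities

Two quadratic inequalities can imply $f>0$ in a simple way: one shows that an affine function $h$ is positive, and the other shows that $fh$ is positive. In this section we show that, after a change of multipliers, every implication has this form. For fixed $f$, the resulting conditions are jointly linear in $h$ and both multiplier vectors.

**Theorem 1** *Let $S^<$ be non-empty and let $f$ be a non-constant affine function. The following are equivalent.*

*(i) There are aggregations $q_\lambda$ and $q_\mu$ such that $f>0$ on $S^<_\lambda\cap S^<_\mu$.*

*(ii) There are $h\in\mathbb R^{n+1}$ and $\lambda,\mu\in\mathbb R^m_+$ with $\mathbf 1^T\lambda=1$ such that*
$$\mathcal P_\mu+e\circ h\succeq0,\qquad \mathcal P_\lambda+f\circ h\succeq0.\tag{2}$$

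*Proof* Assume (ii), so that $h\ge-q_\mu$ and $fh\ge-q_\lambda$ on $\mathbb R^n$. If $\mu\ne0$, then $h>0$ and $fh>0$ on $S^<_\lambda\cap S^<_\mu$. If $\mu=0$, then $h\ge0$ everywhere and $f>0$ on $S^<_\lambda$. In both cases (i) holds.

Now assume (i). Let $A_t:=(1-t)\mathcal P_\lambda+t\mathcal P_\mu$ for $t\in[0,1]$, and let
$$\mathcal T:=\{y\in\mathbb R^{n+1}:y^TA_0y<0,\ y^TA_1y<0\}.$$
Fix $\bar x\in S^<$ and let $\bar y:=(\bar x,1)\in\mathcal T$.

We first claim that $(e^Ty)(f^Ty)>0$ on $\mathcal T$. If $e^Ty\ne0$, this follows from (i) by scaling. Suppose that $\mathcal T$ meets $e^\perp$. Since $\mathcal T$ is open and $f$ is non-constant, there is $y\in\mathcal T\cap e^\perp$ with $f^Ty\ne0$. For small $\delta>0$ the points $y\pm\delta e$ lie in $\mathcal T$, and the product has opposite signs at them. This contradiction proves the claim.

For $s\in[0,1]$ let $g_s:=(1-s)e+sf\neq0$. By the claim, $g_s^\perp$ does not meet $\mathcal T$. Consider the compact set
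$$\Gamma:=\{(s,t)\in[0,1]^2: A_t\text{ is positive semidefinite on }g_s^\perp\}.$$
Its fiber over each $s$ is an interval, which is non-empty by Lemma 1. A partition of $\Gamma$ into two non-empty compact sets would thus project to such a partition of $[0,1]$. Hence $\Gamma$ is connected, and its projection $I$ onto the $t$-axis is an interval.

For $t\in I$, the matrix $A_t$ is positive semidefinite on a hyperplane and satisfies $\bar y^TA_t\bar y<0$. It therefore has exactly one negative eigenvalue. Let $\mathcal K_t\ni\bar y$ be the cone given by Lemma 2. Choose $\alpha,\beta\in I$ with $(0,\alpha),(1,\beta)\in\Gamma$. Then $e^Ty$ has no zero on $\mathcal K_\alpha$, and $f^Ty$ has no zero on $\mathcal K_\beta$. Evaluating at $\bar y$ shows that both functions are positive on the respective cones.

We next show that $\mathcal K_\alpha\cap-\mathcal K_\beta=\emptyset$. A point $y$ in this intersection would satisfy $\bar y^TA_\alpha y<0<\bar y^TA_\beta y$. For some $t\in I$ between $\alpha$ and $\beta$ we would have $\bar y^TA_ty=0$ and $y^TA_ty<0$, which contradicts Lemma 2. By separation of open convex cones, there is $h$ with $h^Ty>0$ on $\mathcal K_\alpha\cup\mathcal K_\beta$.

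It follows that $y^T(e\circ h)y>0$ whenever $y^TA_\alpha y<0$, and $y^T(f\circ h)y>0$ whenever $y^TA_\beta y<0$. Neither $A_\alpha$ nor $A_\beta$ is positive semidefinite, so Lemma 1 gives $\kappa,\kappa'\ge0$ with
$$\kappa A_\alpha+e\circ h\succeq0,\qquad \kappa'A_\beta+f\circ h\succeq0.$$
If $\kappa'>0$, scaling gives (ii). If $\kappa'=0$, then $h=\gamma f$ for some $\gamma>0$, and the first inequality reads $\kappa A_\alpha+f\circ(\gamma e)\succeq0$. Here $\kappa>0$ because $f\circ e$ is indefinite. Thus (ii) holds with $\mu=0$ and a positive constant $h$. □

*Remark 1* With $\mu=0$ and constant $h$, system (2) is the usual dual certificate for (1). Sometimes nothing more is available. Suppose that $f=x_n-\tau$ and that $x_n$ occurs only in linear terms, as an epigraph variable does. If (2) holds, then $q_\lambda\ge0$ on $\{f=0\}$. Hence $q_\lambda-bf\ge0$ everywhere, where $b$ is the coefficient of $x_n$ in $q_\lambda$. Evaluating at a point of $S^<$ gives $b<0$, so $h$ can be taken constant.

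## 4 LMI characterization for non-strict inequalities

In [16], results are transferred to non-strict inequalities by assuming that the set lies in the closure of its interior. This is inconvenient here, since it would be needed for every pair of aggregations. We instead assume that
$$S\ne\emptyset\quad\text{and}\quad Q_\nu\succ0\ \text{ for some }\nu\in\mathbb R^m_+.\tag{A}$$
This allows equations, binary variables and isolated points. Under (A), there is $\rho>0$ with $\mathcal P_\nu+\rho ee^T\succ0$, and $\langle\mathcal P_\nu+\rho ee^T,X\rangle\le\rho X_{00}$ on $\mathcal X$. Consequently, every non-zero $X\in\mathcal X$ has $X_{00}>0$, and the feasible set of (1) is compact.

**Theorem 2** *Assume (A) and let $f$ be a non-constant affine function. The following are equivalent.*

*(i) There are aggregations $q_\lambda$ and $q_\mu$ such that $f>0$ on $S_\lambda\cap S_\mu$.*

*(ii) There are $h\in\mathbb R^{n+1}$ and $\lambda,\mu\in\mathbb R^m_+$ such that*
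$$\mathcal P_\mu+e\circ h\succ0,\qquad\mathcal P_\lambda+f\circ h\succ0.\tag{3}$$

*(iii) There are no $X,Y\in\mathcal X$ with $X_{00}=1$ and $Xf+Ye=0$.*

*The multipliers of any solution of (3) can be used in (i).*

*Proof* If (3) holds, then $\lambda,\mu\ne0$, because $e\circ h$ and $f\circ h$ are not positive definite. Moreover, $h>0$ on $S_\mu$ and $fh>0$ on $S_\lambda$, which gives (i).

Assume (i). Choose $\eta>0$ such that $p(x):=q_\nu(x)-\eta(1+\|x\|^2)$ is strictly convex. For $\varepsilon>0$, the set
$$T_\varepsilon:=\{x:q_\lambda+\varepsilon p<0,\ q_\mu+\varepsilon p<0\}$$
contains $S$ and is thus non-empty. Suppose that every $T_\varepsilon$ contains a point $x^\varepsilon$ with $f(x^\varepsilon)\le0$. Then $p(x^\varepsilon)<0$, since otherwise $x^\varepsilon\in S_\lambda\cap S_\mu$. These points are therefore bounded, and a limit point as $\varepsilon\to0$ contradicts (i). Hence $f>0$ on some $T_\varepsilon$.

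Applying Theorem 1 to the two inequalities defining this $T_\varepsilon$, we obtain $h$ and $\lambda',\mu'\in\mathbb R^m_+$ with
$$\mathcal P_{\mu'}+e\circ h\succeq0,\qquad \mathcal P_{\lambda'}+f\circ h\succeq\varepsilon\eta I.$$
Replacing $(\mu',h)$ by $(\mu'+\delta\nu,\ h+\delta\rho e)$ for small $\delta>0$ gives (3).

Finally, the pairs of matrices on the left of (3) form a convex cone. By separation, (ii) fails if and only if there are $X,Y\succeq0$, not both zero, with
$$\langle\mathcal P_\mu,Y\rangle+\langle\mathcal P_\lambda,X\rangle+h^T(Ye+Xf)\le0$$
for all $h$ and all $\lambda,\mu\ge0$. This says that $X,Y\in\mathcal X$ and $Xf+Ye=0$. If $X=0$, then $Y_{00}=0$ and so $Y=0$. Thus $X\ne0$, and we may scale to $X_{00}=1$. □

**Corollary 1** *Under (A), system (3) with $f=f_\tau$ is solvable if and only if $\tau<z_2$. Moreover,*
$$z_2=\min\{\tau: Xf_\tau+Ye=0,\ X_{00}=1,\ X,Y\in\mathcal X\}.\tag{4}$$

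*Proof* The value $z_2$ is finite, because $S$ is non-empty and $S_\nu$ is bounded. Statement (i) holds if $\tau<z_2$, and it implies $\tau\le z_2$. Since (3) remains solvable after a small increase of $\tau$, (i) in fact implies $\tau<z_2$. Now (4) follows from (iii). □

A pair obtained from (3) needs no further convexification. Indeed, $Q_\mu\succ0$, and $q_\lambda=\|By\|^2-fh$ for some matrix $B$. Since $h>0$ on $S_\mu$, the inequality $q_\lambda\le0$ is equivalent there to the conic quadratic inequality $\|(2By,\,f-h)\|\le f+h$.

### 4.1 Computing the best pair

By Corollary 1, $z_2$ can be found by bisection, as in a generalized eigenvalue problem [5]. Since (3) is strict, we also have $z_2^\varepsilon\to z_2$ as $\varepsilon\downarrow0$. The next theorem gives the corresponding statement in the Turing model.

**Theorem 3** *Let the data be rational, let $q_1(x)=\|x\|^2-R^2$ with rational $R\ge1$, and let $S\ne\emptyset$. Given a rational $\varepsilon\in(0,1]$, one can compute in polynomial time two aggregations $q_\lambda,q_\mu$ and a number $\tau$ such that $c^Tx>\tau$ on $S_\lambda\cap S_\mu$ and*
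$$z_2^\varepsilon-2\varepsilon\le\tau\le z_2.$$

*Proof* Let $\tau<z_2^\varepsilon-\varepsilon$ be rational and let $f=f_\tau$. We show that (3) has a solution with controlled norm and slack. Corollary 1 for the relaxed system gives $h,\lambda,\mu$, scaled so that $\mathbf 1^T\lambda+\mathbf 1^T\mu=1$, with
$$h+q_\mu\ge\varepsilon\mathbf 1^T\mu,\qquad (f-\varepsilon)h+q_\lambda\ge\varepsilon\mathbf 1^T\lambda\quad\text{on }\mathbb R^n.\tag{5}$$
Let $M:=\max_i\|\mathcal P_i\|$, and choose $x^\circ$ of polynomial encoding length with $f(x^\circ)-\varepsilon=-1$. By (5), $h(x)\ge-M\|y\|^2$ for all $x$, and $h(x^\circ)\le M\|(x^\circ,1)\|^2$. Using the lower bound at $x^\circ$ and $x^\circ\pm e^j$, we obtain a bound of polynomial encoding length on all coefficients of $h$.

From (5) we also get $fh+q_\lambda+\varepsilon q_\mu\ge\varepsilon^2$. Let $p:=q_1/R^2$, $\delta:=\varepsilon^2/(8R^2\|f\|)$ and $h':=h+2\delta$. Since $2+p\ge\|y\|^2/R^2$ and $|f(x)|\le\|f\|\|y\|^2$, we have
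$$h'+q_\mu+\delta p\ge\frac{\delta}{R^2}\|y\|^2,\qquad fh'+q_\lambda+\varepsilon q_\mu+\frac{\varepsilon^2}{2}p\ge\frac{\varepsilon^2}{4R^2}\|y\|^2.$$
Hence the solution set of (3) contains a ball of radius $2^{-L}$ within distance $2^L$ of the origin, where $L$ is polynomial in the encoding length of the data, $\varepsilon$ and $\tau$. Gaussian elimination provides a separation oracle for (3). The ellipsoid method [11] therefore gives a polynomial-time test that either returns a solution of (3) or correctly concludes that $\tau\ge z_2^\varepsilon-\varepsilon$.

We use this test in a bisection on $[-R\|c\|_1-1,\ R\|c\|_1]$. The initial lower endpoint is certified by $\lambda=\mu=e^1$, and the upper endpoint always remains at least $z_2^\varepsilon-\varepsilon$. Once the interval has length at most $\varepsilon$, we return its lower endpoint and the associated multipliers. □

### 4.2 Improvement over the Shor bound

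Every feasible point of (1) has the form
$$X=\begin{bmatrix}xx^T+W&x\\x^T&1\end{bmatrix},\qquad W\succeq0,\tag{6}$$
where $W$ can be read as a covariance matrix. A second aggregation fails to improve on (1) exactly when the objective has zero variance at some optimal solution.

**Proposition 1** *Under (A) we have $z_2\ge z_{\rm Sh}$. Equality holds if and only if some optimal solution of (1) satisfies $Wc=0$.*

*Proof* If $(\tau,X,Y)$ is feasible for (4), multiplication by $e^T$ gives $\tau=c^Tx+Y_{00}\ge z_{\rm Sh}$. Equality holds if and only if $X$ is optimal for (1) and $Y=0$. For optimal $X$ and $\tau=z_{\rm Sh}$ we have $Xf_\tau=(Wc,0)$, and the result follows. □

**Theorem 4** *Fix $n$ and $m$. Let $\mathcal D$ be the open set of data $(\mathcal P_1,\dots,\mathcal P_m,c)$ that satisfy (A), $S^<\neq\emptyset$ and $c\ne0$. Outside a nowhere dense subset of $\mathcal D$ of measure zero, either $z_{\rm Sh}=z$ or $z_{\rm Sh}<z_2$.*

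*Proof* The set of data in $\mathcal D$ with $z_2=z_{\rm Sh}<z$ is semialgebraic by the Tarski–Seidenberg theorem. It therefore suffices to show that each of its elements is a limit of data with $z_2>z_{\rm Sh}$.

Fix such an element, and let $X^*$ be an optimal extreme point of (1), with components $x^*,W^*$ as in (6). Then $W^*\ne0$, because $z_{\rm Sh}<z$. Let $J:=\{i:\langle\mathcal P_i,X^*\rangle=0\}$ and $f:=f_{z_{\rm Sh}}$. Since $S^<\ne\emptyset$, problem (1) is strictly feasible. Thus there is $\lambda\ge0$, supported on $J$, with
$$Z:=\mathcal P_\lambda+e\circ f\succeq0,\qquad ZX^*=0.$$
Some $\lambda_j$ is positive, because $e\circ f$ is indefinite.

Choose $d$ with $W^*d\ne0$, and let $\Pi$ be the orthogonal projector onto the null space of $X^*$. For small $\delta>0$ set
$$c':=c+\delta d,\quad f'(x):=c'^T(x-x^*),\quad\lambda':=\lambda+\delta\sum_{i\in J}e^i,\quad Z':=Z+\delta\Pi.$$
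Let $\mathcal P'_j:=\mathcal P_j+(Z'-\mathcal P_{\lambda'}-e\circ f')/\lambda'_j$, and let $\mathcal P_i':=\mathcal P_i$ for $i\ne j$. The new data converge to the original data as $\delta\to0$, and $W^*c'\ne0$ for all small $\delta>0$.

We have $\langle\mathcal P'_i,X^*\rangle=\langle\mathcal P_i,X^*\rangle$ for all $i$, so $X^*$ remains feasible. Every feasible $X$ for the new problem satisfies
$$f'^TXe=\langle Z',X\rangle-\sum_{i\in J}\lambda'_i\langle\mathcal P'_i,X\rangle\ge0,$$
with equality at $X^*$. Hence every optimal $X$ has its range in that of $X^*$ and satisfies $\langle\mathcal P_i',X\rangle=0$ for $i\in J$.

Since $X^*$ is an extreme point, the map $V\mapsto\big(V_{00},(\langle\mathcal P_i,V\rangle)_{i\in J}\big)$ is injective on the symmetric matrices with range in that of $X^*$. It remains injective with $\mathcal P_i'$ in place of $\mathcal P_i$ for small $\delta$. So $X^*$ is the unique optimal solution of the new problem, and Proposition 1 gives $z_2>z_{\rm Sh}$ for the new data. □

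### 4.3 Exactness after lifting

Let $w=(x,s)\in\mathbb R^{n+m}$ and $p_i(w):=q_i(x)+s_i^2$. For $r\ge2$, introduce a variable $\xi_\alpha$ for each monomial $w^\alpha$ with $1\le|\alpha|\le r$, and let $\xi_0:=1$. For a polynomial $g$ of degree at most $r$, let $L(g)$ be the affine function of $\xi$ obtained by replacing each $w^\alpha$ with $\xi_\alpha$. The *lifting of order $r$* is the quadratic system
$$\xi_\alpha\xi_\beta=\xi_{\alpha+\beta}\quad(|\alpha+\beta|\le r),\qquad L(w^\alpha p_i)=0\quad(|\alpha|\le r-2,\ i\in[m]),$$
with each equation written as two inequalities. Its solution set projects onto $S$.

**Proposition 2** *There is $r$, depending only on $n$ and $m$, such that whenever $S\ne\emptyset$, the lifting of order $r$ satisfies $z_2=z$ for every objective $c^Tx$.*

*Proof* If $z=-\infty$, there is nothing to prove. Otherwise let $\tau<z$, and apply Lemma 3 to $f=f_\tau$. Write $\Sigma_1=\sum_jg_j^2$ and $\Sigma_0=\sum_j\tilde g_j^2$, and let $h:=L(\Sigma_1)$. Whenever $\deg g+\deg\tilde g\le r$, the function $L(g)L(\tilde g)-L(g\tilde g)$ is a linear combination of the equations of the lifting. So is each $L(t_ip_i)$. Therefore
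$$\sum_jL(g_j)^2-h\le0\qquad\text{and}\qquad1+\sum_jL(\tilde g_j)^2-L(f)\,h\le0$$
are aggregated inequalities. Together they imply $L(f)>0$. □

This is a reading of the Positivstellensatz in terms of aggregations, and the known bounds on $r$ are far too large for computation. Semidefinite relaxations that do not depend on the objective have no such property. For example, the convex hull of $\{(x,xx^T):x\in\mathbb R^5_+,\ \mathbf 1^Tx=1\}$ has no semidefinite representation of any size. This follows by duality from the theorem of Bodirsky et al. [3] on the copositive cone.

### 4.4 Illustrative examples

The first example shows that the best pair can be much stronger than both the Shor bound and every pair of original constraints.

*Example 1* Let $n\ge3$ and $0<\delta<1$. Minimize $s:=\mathbf 1^Tx$ subject to $x_i^2=x_i$ for all $i$, $x_ix_j\ge0$ for $i\ne j$, and $s\ge\delta$. Then $z=1$. The point $x=(\delta/n)\mathbf 1$ with $xx^T+W=(\delta/n)I$ shows that $z_{\rm Sh}=\delta$. Any two original inequalities are satisfied by $0$ or by some $\delta e^i$, so they give at most $\delta$. However, $\delta-s$ and
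$$s-s^2=\sum_i(x_i-x_i^2)-\sum_{i\ne j}x_ix_j$$
are aggregations, and they give $z_2=1$.

The second example shows that (3) cannot be replaced by (2) for non-strict systems.

*Example 2* Let $q_1=x^2-1$, $q_2=(x+1)(1-2x)$ and $c=1$. For $f=x-1/2$ and $h=2(x+1)$ we have $h+q_1=(x+1)^2$ and $fh+q_2=0$. Thus (2) is solvable, in agreement with $S^<=(1/2,1)$. On the other hand, $S=\{-1\}\cup[1/2,1]$ violates the topological assumption of [16], and $z_2=-1$. Corollary 1 still applies and shows that (3) with $f=f_\tau$ is solvable exactly for $\tau<-1$.

## 5 Conic quadratic sets and three or more aggregations

In this section we show that Theorem 3 extends neither to $z_{\rm C}$ nor to $z_3$, unless P = NP. The two cases are linked by the fact that two linear inequalities $\ell_1\le0$ and $\ell_2\le0$ form the single conic quadratic inequality
$$|\ell_1-\ell_2|\le-\ell_1-\ell_2.\tag{7}$$
We reduce from SUBSET SUM, which asks whether $\sum_{i=1}^ls_iw_i=T$ has a solution $w\in\{0,1\}^l$, for given positive integers $s_i$ and $T$.

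### 5.1 Two lemmas on matrices

Fix $k\ge3$ and let $r:=3k$. For a vector $\xi$ indexed by the subsets of $[l]$ of size at most $2r$, let
$$A(\xi):=(\xi_{I\cup J})_{|I|,|J|\le r}\in\mathbb S^N.$$
Here $N$ is polynomial in $l$. Consider the linear system
$$\xi_\emptyset=1,\qquad\sum_{i=1}^ls_i\,\xi_{I\cup\{i\}}=T\xi_I\quad(|I|\le r).\tag{8}$$
A solution $w$ of the instance gives the solution $\xi_I=\prod_{i\in I}w_i$ of (8). In this case $A(\xi)=aa^T$ for some non-zero $a\in\{0,1\}^N$. The first lemma is a quantitative converse, in the spirit of flat extension results for moment matrices [13].

**Lemma 4** *Let $\kappa:=1/\sum_is_i$ and $\gamma:=\kappa^r/(r4^r)$. If the instance has no solution, then $\sigma_r(A(\xi))\ge\gamma$ for every solution $\xi$ of (8).*

*Proof* We multiply polynomials modulo $w_i^2=w_i$, and let $\Lambda$ be the linear functional with $\Lambda(\prod_{i\in I}w_i)=\xi_I$. Let $\pi$ have degree less than $r$ and satisfy $\Lambda(\pi)\ne0$. By (8), the numbers $\omega_i:=\Lambda(\pi w_i)/\Lambda(\pi)$ satisfy $\sum_is_i\omega_i=T$. If each $\omega_i$ were at distance less than $\kappa$ from $\{0,1\}$, rounding would change this sum by less than one and so solve the instance. Hence for some $i$, both $|\Lambda(\pi w_i)|$ and $|\Lambda(\pi(1-w_i))|$ are at least $\kappa|\Lambda(\pi)|$.

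Start with $\pi=1$, set $\pi w_i$ aside, and continue with $\pi(1-w_i)$. After $r-1$ steps we have $r$ polynomials $\pi_1,\dots,\pi_r$ with
$$\pi_j^2=\pi_j,\qquad \pi_j\pi_{j'}=0\ \ (j\ne j'),\qquad|\Lambda(\pi_j)|\ge\kappa^r.$$
Let $B$ have their coefficient vectors as columns. Each column has norm at most $2^r$, so $\|B\|^2\le r4^r$. The matrix $B^TA(\xi)B$ is diagonal with entries $\Lambda(\pi_j)$. Therefore $\kappa^r\le\sigma_r(B^TA(\xi)B)\le\|B\|^2\sigma_r(A(\xi))$. □

The second lemma shows that a few bilinear forms can be made positive simultaneously if all their convex combinations have high rank.

**Lemma 5** *Let $M\ge1\ge\gamma>0$. Let $A_1,\dots,A_k\in\mathbb S^N$ be such that every convex combination $A$ satisfies $\|A\|\le M$ and $\sigma_{3k}(A)\ge\gamma$. Let $U,V\subseteq\mathbb R^N$ be subspaces of codimension at most $k$, and let $G:=\lceil(8kMN/\gamma)^k\rceil$. Then there are $u\in U$ and $v\in V$ of norm at most one with $u^TA_jv\ge1/G$ for all $j\in[k]$.*

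*Proof* Let $\Pi_U,\Pi_V$ be the orthogonal projectors onto $U,V$, and let $\hat A:=\Pi_VA\Pi_U$. Since $A-\hat A$ has rank at most $2k$, we have $\sigma_k(\hat A)\ge\gamma$ for every convex combination $A$.

Let $g\in\mathbb R^N$ be a standard Gaussian vector, and let $\delta:=4kM\sqrt N/(\gamma G)$. For fixed $A$, the event $\|\hat Ag\|\le\delta\gamma$ forces $k$ independent standard Gaussians to lie in $[-\delta,\delta]$. Its probability is thus at most $\delta^k$. There are at most $(2G)^{k-1}$ convex combinations whose weights are multiples of $1/G$, and
$$(2G)^{k-1}\delta^k=\frac{(8kM\sqrt N/\gamma)^k}{2G}\le\frac12.$$
By Markov's inequality, $\|g\|>2\sqrt N$ has probability at most $1/4$. Hence some $g$ with $\|g\|\le2\sqrt N$ satisfies $\|\hat Ag\|>\delta\gamma$ for all these combinations.

Every convex combination is within $kM/G$ of one of them, and so satisfies $\|\hat Ag\|\ge2kM\sqrt N/G$. Let $u:=\Pi_Ug/(2\sqrt N)$. Then $\operatorname{conv}\{\hat A_1u,\dots,\hat A_ku\}\subseteq V$ has distance at least $1/G$ from the origin. Let $v$ be the unit vector in the direction of its point of least norm. Then $u^TA_jv=v^T\hat A_ju\ge1/G$ for all $j$. □

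### 5.2 The reduction

**Theorem 5** *Fix $k\ge3$. From an instance of SUBSET SUM one can construct in polynomial time a feasible rational system with $q_1(x)=\|x\|^2-R^2$, an objective $c$, and a point $\hat x$ with $c^T\hat x=-1$, such that the following hold.*

*(a) If the instance has a solution, then $z_3^\varepsilon\ge-3\varepsilon$ and $z_{\rm C}^\varepsilon\ge-3\varepsilon$ for all $\varepsilon\in[0,1/2]$. Moreover, $\hat x\notin\overline{\operatorname{conv}}(S_\lambda\cap S_\mu)$ for some $\lambda,\mu$.*

*(b) If the instance has no solution, then $\hat x\in\operatorname{conv}(S_{\lambda^1}\cap\dots\cap S_{\lambda^k})$ for all $\lambda^1,\dots,\lambda^k$. Moreover, $z_k\le-1$ and $z_{\rm C}\le-1$.*

*Proof* If (8) is inconsistent, the instance has no solution, and we output $x^2-1\le0$, $c=1$ and $\hat x=-1$.

Otherwise, use Gaussian elimination to parametrize the solutions of (8) by $D$ of their coordinates. Let $\mathcal A$ be the set of matrices $A(\xi)$ for which these coordinates are non-negative and have sum at most $D$. Then $\mathcal A$ is the convex hull of rational matrices $A^0,\dots,A^D$ that can be computed in polynomial time. It contains $A(\xi)$ for every 0/1 solution of (8).

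Let $M\ge1$ be an integer of polynomial encoding length that bounds all $\|A^j\|$. Let $\gamma$ and $G$ be as in Lemmas 4 and 5, and set $\theta:=12GMN$ and $R:=4\theta N$. In the variables $x=(u,v,t)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$, the system is
$$\|x\|^2-R^2\le0,\qquad\mathbf 1-u\le0,\qquad v-t\mathbf 1\le0,\qquad-u^TA^jv\le0\quad(j=0,\dots,D).\tag{9}$$
It is satisfied by $(\mathbf 1,0,0)$. The objective is $t$, and $\hat x:=(\mathbf 1,-\mathbf 1,-1)$. Every aggregation is a non-negative combination of
$$\|x\|^2-R^2,\qquad a^T(\mathbf 1-u),\qquad b^T(v-t\mathbf 1),\qquad-u^TAv\tag{10}$$
for some $a,b\in\mathbb R^N_+$ and $A\in\mathcal A$.

To prove (a), take a non-zero $a\in\{0,1\}^N$ with $aa^T\in\mathcal A$, and let $\alpha:=\mathbf 1^Ta\ge1$. The relaxed system has the aggregated inequalities
$$a^Tu\ge(1-\varepsilon)\alpha,\qquad a^Tv\le\alpha(t+\varepsilon),\qquad(a^Tu)(a^Tv)\ge-\varepsilon.$$
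The first and third give $a^Tv\ge-2\varepsilon$, and the second then gives $t\ge-3\varepsilon$. Together with (7), this proves both bounds. For $\varepsilon=0$, the first and third imply $a^Tv\ge0$, which $\hat x$ violates.

We now prove (b). By Lemma 4, $\sigma_{3k}(A)\ge\gamma$ for all $A\in\mathcal A$. All points constructed below are within $\theta(\sqrt N+1)$ of $\hat x$, and hence satisfy the ball constraint.

Consider $k$ aggregations, with data $(a_j,b_j,A_j)$ as in (10). Lemma 5 gives $u$ orthogonal to all $a_j$ and $v$ orthogonal to all $b_j$, both of norm at most one, with $u^TA_jv\ge1/G$ for all $j$. At the two points $\hat x\pm\theta(u,v,0)$, the linear terms in (10) vanish, and
$$(\mathbf 1\pm\theta u)^TA_j(-\mathbf 1\pm\theta v)\ge\theta^2/G-2\theta M\sqrt N-MN\ge0.$$
Both points satisfy all $k$ aggregated inequalities, and their midpoint is $\hat x$. This proves the first claim and $z_k\le-1$.

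It remains to bound $z_{\rm C}$. Consider one aggregation with data $(a,b,A)$, and an admissible set $K=\{x:\varphi(x)\in\mathcal L\}$. Here $\varphi$ is affine and $\mathcal L=\{(p_0,\bar p):\|\bar p\|\le p_0\}$. With $[p,p']:=p_0p_0'-\bar p^T\bar p'$, we have $p\in\mathcal L$ if and only if $p_0\ge0$ and $[p,p]\ge0$.

The convex constraints of (9) are the ball and the linear constraints. Thus $K$ contains the points
$$x^1(d):=\hat x+\theta(\mathbf 1+d,\,0,\,0),\qquad x^2(d):=\hat x+\theta(0,\,-\mathbf 1+d,\,0)\qquad(\|d\|\le1).$$
Let $p^i:=\varphi(x^i(0))$. On the hyperplane $t=-1$, the map $(u,v)\mapsto(-v,-u)$ permutes the constraints of (9) and exchanges these two families of points. We may therefore assume that $[p^1,p^1]\ge[p^2,p^2]$.

The vector $\omega:=\varphi(x^2(d))-p^2$ is linear in $d$. Since $\sigma_4(A)\ge\gamma$, there is a unit vector $d$ with $\|Ad\|\ge\gamma$ that satisfies the three linear equations
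$$\omega_0=0,\qquad[p^1,\omega]=0,\qquad b^Td=0.$$
Changing its sign if necessary, we also have $\mathbf 1^TAd\ge0$. From $p^2\pm\omega\in\mathcal L$ we get $[p^2,p^2]+[\omega,\omega]\ge0$. Hence
$$[p^1+\omega,p^1+\omega]=[p^1,p^1]+[\omega,\omega]\ge0,\qquad(p^1+\omega)_0=p^1_0\ge0,$$
so $x^1(0)+\theta(0,d,0)\in K$.

Let $d':=Ad/\|Ad\|$. Averaging the last point with $x^1(d')$ shows that
$$(u,v,t):=\hat x+\theta\left(\mathbf 1+\tfrac12d',\ \tfrac12d,\ 0\right)\in K.$$
This point has $t=-1$, $u\ge\mathbf 1$, $b^T(v-t\mathbf 1)=0$ and $\|u\|\le3\theta\sqrt N$. Since $G\ge1/\gamma$,
$$u^TAv=\tfrac12\theta(1+\theta)\mathbf 1^TAd+\tfrac14\theta^2\|Ad\|-u^TA\mathbf 1\ge\tfrac14\theta^2\gamma-3\theta MN\ge0.$$
The point thus satisfies the aggregated inequality, and $z_{\rm C}\le-1$. □

**Corollary 2** *Fix $k\ge3$. For feasible rational systems with a ball constraint, the following problems are NP-hard:*

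*(i) deciding whether $z_k\ge0$, and finding $\tau$ with $z_k^\varepsilon-2\varepsilon\le\tau\le z_k$ for $\varepsilon=1/6$;*

*(ii) the same two problems for $z_{\rm C}$;*

*(iii) deciding whether a given point lies outside $\overline{\operatorname{conv}}(S_\lambda\cap S_\mu)$ for some $\lambda,\mu$.*

*Proof* We have $z_k^\varepsilon\ge z_3^\varepsilon$. In case (a) of Theorem 5, the bounds $z_k$ and $z_{\rm C}$ are non-negative and $\tau\ge-5/6$. In case (b), the bounds and $\tau$ are at most $-1$. For (iii), use the point $\hat x$. □

Case (a) uses only conic inequalities of the form (7), while case (b) covers every conic quadratic inequality implied by the convex constraints. Statement (ii) therefore holds for every family of conic quadratic inequalities between these two.

## 6 Comparison to earlier aggregation results

The geometric ingredients of Theorem 1 go back to Yıldıran [21]. Restricting the quadratics to a hyperplane is also the main device in [1, 8], and our function $h$ plays the role of the common separator in [16, Theorem 1]. Those works describe the convex hull of a given system. The new point is that the separator makes the search over both aggregations linear. This requires no hidden convexity of the full system, and $m$ is arbitrary.

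Under the containment assumption of [16, Proposition 5], the strict conic quadratic inequality can be replaced by its square without changing the set. Indeed, a feasible point on the other branch would give, after homogenization and a change of sign, a feasible point with negative last coordinate. Theorem 1 therefore covers such pairs once the square is included in the system. The strict versions of the pairs used in Theorem 5(a) violate the containment assumption.

Müller et al. [17] allow general nonlinear constraints and keep a mixed-integer linear set outside the aggregation. Our positive results do not cover that setting. For quadratic systems in which every constraint is aggregated, Theorem 3 and Corollary 2 show that two is the largest fixed number of aggregations that can be optimized in polynomial time in the sense of Theorem 3, unless P = NP.

Finally, multiplying the objective by an auxiliary polynomial is familiar from Positivstellensatz certificates [18, 19]. The equation in (4) can also be read as a Lovász–Schrijver product [15] of the objective cut $\tau-c^Tx\ge0$ with the Shor relaxation. Such arguments show that (4) is a valid bound. Corollary 1 shows that, under (A), it is exactly the best bound obtainable from two aggregations.
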